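# WHEN DOES THE AGGREGATE LOSS SUFFICE FOR OPTIMAL REINSURANCE UNDER VaR?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chi and Tan (2011) find the treaties that minimize an insurer's value at risk (VaR) in three classes of functions of the aggregate loss. We ask whether these treaties stay optimal when the indemnity may depend jointly on the losses that make up the aggregate. With expected value premiums, loading $\rho$ and confidence level $1-\alpha$, we prove the following. (i) For independent lines with increasing failure rate (IFR), a limited stop-loss on the aggregate is optimal among all treaties whose ceded and retained losses increase in every line. (ii) This fails for every non-IFR line with finite mean, once it is combined with a suitable independent uniform line at a suitable confidence level and loading. (iii) Among increasing convex treaties, the aggregate suffices for all independent IFR portfolios if and only if $\alpha(1+\rho)\notin(1/e,1)$. We also treat the individual and compound Poisson models with exponential claims of a common mean. There, every monotone claim-by-claim treaty can be replaced by a monotone aggregate treaty with the same retained loss distribution.

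## KEYWORDS

Value at risk; Limited stop-loss reinsurance; Mutuality principle; Increasing failure rate; Excess wealth order; Compound Poisson model.

## 1. INTRODUCTION

Most models of optimal reinsurance describe the insurer's business by a single loss $X$. In practice $X=X_1+\cdots+X_n$ is a sum over lines or claims, and the summands are reported to the reinsurer. Excess-of-loss covers, largest claims covers and multi-line covers with sublimits all use this information. Writing the indemnity as a function of $X$ alone is therefore a restriction.

For risk-averse parties the restriction is harmless, by the mutuality principle of Borch (1962). Replacing an indemnity by its conditional expectation given $X$ makes both shares smaller in convex order. This argument does not apply to VaR, which does not preserve convex order. Nor does conditioning preserve, in general, the monotonicity conditions that are imposed against moral hazard.

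Those conditions matter under VaR. Building on Cai and Tan (2007) and Cai et al. (2008), Chi and Tan (2011) show that the VaR-optimal treaty changes with the admissible class. It is a stop-loss among increasing convex treaties, a limited stop-loss when both shares are increasing, and a truncated stop-loss when only the retained share must be increasing and left-continuous. Each of these classes has a natural counterpart among functions of $(X_1,\dots,X_n)$. The purpose of this paper is to decide whether the three treaties remain optimal there.

Earlier work on several risks mostly concerns separate treaties $f_1(X_1),\dots,f_n(X_n)$; see Denuit and Vermandele (1998), Cai and Wei (2012), Bäuerle and Glauner (2018) and Guerra and Moura (2020). Acciaio et al. (2023) allow joint, possibly randomized, treaties and study them by optimal transport. We know of no solution to the VaR problem over all coordinatewise monotone, or all convex, joint treaties. We make three contributions.

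First, we identify the distributions for which the limited stop-loss survives. It is optimal for any number of independent IFR lines, which need not be identically distributed (Theorem 3.1). No further distribution can be added to this class (Theorem 3.2). The main step is an inequality of independent interest: an increasing, coordinatewise 1-Lipschitz function of independent IFR variables is smaller than their sum in the excess wealth order (Proposition 3.1). The closest results we know compare one sum with another. In particular, $X_1$ is IFR exactly when it is smaller in this order than $X_1+Y$ for every independent $Y$; see Hu et al. (2006) and Shaked and Shanthikumar (2007, Section 3.C).

Second, we show that the smaller class of convex treaties behaves differently. Even for independent IFR lines, a convex joint treaty can beat every convex aggregate treaty. This can happen exactly when $1/e<\alpha(1+\rho)<1$ (Theorem 3.3).

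Third, we consider the individual and compound Poisson models with exponential claims of a common mean. These losses have an atom at zero and are not IFR. Nevertheless, every retained loss distribution produced by a monotone joint treaty is also produced by a monotone aggregate treaty (Theorem 4.1).

Our method borrows from discrete isoperimetry. Reduction to two dimensions by rearranging sections follows Bollobás and Leader (1991a), who extend the theorem of Harper (1966) to grids; see also Bollobás and Leader (1991b) for the weighted cube. Nakajima (2019) passes from grids to the uniform measure on the continuous cube. The isoperimetric inequality itself is false for products of IFR laws (Remark 3.2). We obtain an integrated version by adding an auxiliary coordinate of infinite mass.

Section 2 sets out the models. Section 3 treats the three classes under VaR, Section 4 treats exponential claims, and Section 5 concludes.

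## 2. REINSURANCE MODELS WITH SEVERAL LINES

Let $\mathbf X=(X_1,\dots,X_n)$ have non-negative integrable components. Write $s(\mathbf x)=x_1+\cdots+x_n$ and $X=s(\mathbf X)$. A *treaty* is a Borel function $f$ on $\mathbb R_+^n$ with $0\le f\le s$, and its retained loss function is $R_f=s-f$. It is an *aggregate treaty* if it depends on $\mathbf x$ only through $s(\mathbf x)$. Monotonicity is always meant in the weak sense.

For a random variable $Y$, put $\bar F_Y(y)=\mathbb P(Y>y)$ and $\pi_Y(y)=\mathbb E[(Y-y)_+]$. For $0<\alpha<1$, put
$$VaR_\alpha(Y)=\inf\{y:\bar F_Y(y)\le\alpha\},\qquad CVaR_\alpha(Y)=\frac1\alpha\int_0^\alpha VaR_u(Y)\,\mathrm du .$$
With $\theta=1+\rho>1$, the insurer minimizes
$$J(f)=VaR_\alpha(R_f(\mathbf X))+\theta\,\mathbb E[f(\mathbf X)].$$
We assume $\alpha<\mathbb P(X>0)$, since otherwise $J(0)=0$.

**Definition 2.1.** *The admissible classes of treaties are*
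$$\begin{aligned}
\mathcal C_n^1&=\{f: f\text{ is convex, and increasing in each coordinate}\},\\
\mathcal C_n^2&=\{f: f\text{ and }R_f\text{ are increasing in each coordinate}\},\\
\mathcal C_n^3&=\{f: R_f\text{ is increasing and left-continuous in each coordinate}\}.
\end{aligned}$$
*Let $V_n^j$ be the infimum of $J$ over $\mathcal C_n^j$, and $V^j$ its infimum over the aggregate treaties in $\mathcal C_n^j$.*

Let $\mathcal M_k$ denote the functions $\psi$, on $\mathbb R^k$ or $\mathbb R_+^k$, such that
$$0\le\psi(\mathbf x+t\mathbf e_i)-\psi(\mathbf x)\le t\qquad(t\ge0,\ 1\le i\le k).$$
A treaty $f$ belongs to $\mathcal C_n^2$ exactly when $R_f\in\mathcal M_n$. A non-negative concave function on a half-line $[0,\infty)$ is increasing, so $\mathcal C_n^1\subset\mathcal C_n^2\subset\mathcal C_n^3$.

Clearly $V_n^j\le V^j$, and our question is when equality holds. Set
$$m=VaR_\alpha(X),\qquad d^*=VaR_{1/\theta}(X),\qquad\beta=d^*+\theta\pi_X(d^*).$$
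Theorems 3.1 and 3.2 of Chi and Tan (2011) give
$$V^1=\beta\wedge m,\qquad V^2=d^*\wedge m+\theta\,\mathbb E[(X\wedge m-d^*)_+],\tag{2.1}$$
and $V^2$ is attained by the limited stop-loss $f^{*2}=(s\wedge m-d^*)_+$.

**Definition 2.2.** *A non-negative random variable $Y$ is IFR if $\bar F_Y$ is log-concave on $\mathbb R$. Equivalently, for each $u>0$, the ratio $\bar F_Y(x+u)/\bar F_Y(x)$ is decreasing on $\{x\in\mathbb R:\bar F_Y(x)>0\}$.*

An IFR law can have an atom only at the right end of its support. Examples are the uniform laws, the gamma and Weibull laws with shape at least one, and any of these capped at a policy limit. We use three standard facts.

* **(F1)** Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).
* **(F2)** A sum of independent IFR variables is IFR (Barlow and Proschan, 1975, Chapter 4).
* **(F3)** If $Y$ is IFR and $\xi$ is standard exponential, then $Y\overset d=\phi(\xi)$, where $\phi(t)=VaR_{e^{-t}}(Y)$ is increasing and concave. Indeed, $\phi$ is the generalized inverse of the convex function $-\log\bar F_Y$.

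## 3. OPTIMAL JOINT TREATIES UNDER VaR RISK MEASURE

### 3.1. The $\mathcal C_n^2$ constraint with IFR lines

We start with a lattice lemma that is used again in Section 4. Let $\Lambda$ be $\mathbb Z^2$ or $\mathbb Z_+^2$. The point $(i,j)$ lies in column $i$ and row $j$. The *predecessors* of $z\in\Lambda$ are those of $z-\mathbf e_1$ and $z-\mathbf e_2$ that lie in $\Lambda$. For $A\subset\Lambda$, define
$$A^+=(A+\mathbf e_1)\cup(A+\mathbf e_2),\qquad A^-=\{z: z\text{ has a predecessor, and all its predecessors lie in }A\}.$$

Let $H_M=\{(i,j)\in\Lambda:i+j\ge M\}$, and let $B\subset\Lambda$ be an upper set, that is, $B^+\subset B$. Call a column a *deficit column* if it meets $H_M\setminus B$, and a *surplus column* if it meets $B\setminus H_M$. No column is both.

A *deficit block* $D$ is the part of $H_M\setminus B$ in a maximal interval of deficit columns. A *surplus block* $U$ is the part of $B\setminus H_M$ in a maximal interval of surplus columns. Since $B$ is an upper set,
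$$\text{if }U\text{ lies to the left of }D,\text{ then every row of }U\text{ is above every row of }D.\tag{3.1}$$

**Lemma 3.1.** *Let $\nu$ be a measure on $\Lambda$ with $\nu(B)\le\nu(H_M)<\infty$. Suppose that some $\kappa\in[0,\infty)$ satisfies*
$$\nu(U^-)\le\kappa\nu(U),\qquad\nu(D^+)\ge\kappa\nu(D)\tag{3.2}$$
*for all surplus blocks $U$ and deficit blocks $D$. Then $\nu(B^-)\le\nu(H_{M+1})$.*

**Proof.** Each $D^+$ lies in $H_{M+1}\setminus B^-$. These sets are disjoint, because distinct deficit blocks are separated by at least one column.

The predecessors of a point of $B^-\setminus H_{M+1}$ lie in $B\setminus H_M$. If there are two, they occupy adjacent columns and so belong to the same block. Hence the point lies in some $U^-$. It follows that
$$\nu(B^-\setminus H_{M+1})\le\kappa\sum_U\nu(U)\le\kappa\sum_D\nu(D)\le\nu(H_{M+1}\setminus B^-).\qquad\square$$

Call a real random variable *regular* if it is integrable, has an everywhere positive density, and has a log-concave survival function. The measure in the next lemma has infinite total mass.

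**Lemma 3.2.** *Let $Y$ and $W$ be independent and regular. Put $\mu(\mathrm dy,\mathrm du)=\mathbb P(Y\in\mathrm dy)\,\bar F_W(u)\,\mathrm du$ and $G(a)=\mu(y+u>a)=\pi_{Y+W}(a)$. Then, for $\psi\in\mathcal M_2$, $v,a\in\mathbb R$ and $t>0$,*
$$\mu(\psi>v)\le G(a)\quad\Longrightarrow\quad\mu(\psi>v+t)\le G(a+t).$$

**Proof.** Let $\delta=t/k$ with $k\ge2$. Give $(i,j)\in\mathbb Z^2$ the $\mu$-mass of the cell $[i\delta,(i+1)\delta)\times[j\delta,(j+1)\delta)$. This defines a measure $\nu$ with positive weights $p_iw_j$, where
$$P_i=\bar F_Y(i\delta),\qquad r_i=P_{i+1}/P_i,\qquad p_i=(1-r_i)P_i,\qquad w_j=\int_{j\delta}^{(j+1)\delta}\bar F_W(u)\,\mathrm du.$$
The sequences $r_i$ and $w_j$ are decreasing, and so is $w_{j+1}/w_j$ by (F1). Each $\nu(H_M)$ is finite because $G$ is finite.

*Step 1.* We show that every upper set $B$ with $\nu(B)\le\nu(H_M)$ satisfies $\nu(B^-)\le\nu(H_{M+1})$. If there is no surplus block, take $\kappa=0$ in Lemma 3.1. Otherwise there is also a deficit block, and it suffices to prove
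$$\frac{\nu(U^-)}{\nu(U)}\le\frac{\nu(D^+)}{\nu(D)}\tag{3.3}$$
for every pair $U,D$. Here $U^-=(U+\mathbf e_1)\cap(U+\mathbf e_2)$. There are two cases.

(i) *$U$ lies to the left of $D$.* The left side of (3.3) is at most $\nu(U+\mathbf e_2)/\nu(U)$, a weighted average of $w_{j+1}/w_j$ over the rows of $U$. The right side is at least the corresponding average over the rows of $D$. Thus (3.3) follows from (3.1).

(ii) *$U$ lies to the right of $D$.* Let $b$ be the first column of $U$. For $i<b$,
$$\frac{p_{i+1}}{p_i}=r_i\,\frac{1-r_{i+1}}{1-r_i}\ge r_i\ge r_b,$$
so $\nu(D^+)\ge\nu(D+\mathbf e_1)\ge r_b\,\nu(D)$.

Put $n_i=\sum_{j:(i,j)\in U}w_j$, which is finite and vanishes for $i<b$. Column $i$ of $U+\mathbf e_1$ has $w$-weight $n_{i-1}$. Column $i$ of $U+\mathbf e_2$ has $w$-weight at most $n_i$, since $w$ is decreasing. Hence $\nu(U^-)\le\sum_ip_i(n_{i-1}\wedge n_i)$, and
$$\begin{aligned}
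\nu(U)-\nu(U^-)&\ge\sum_{i\ge b}p_i(n_i-n_{i-1})_+\ \ge\ (1-r_b)\sum_{i\ge b}P_i(n_i-n_{i-1})_+\\
&=(1-r_b)\sum_{l\ge b}p_l\sum_{i=b}^l(n_i-n_{i-1})_+\ \ge\ (1-r_b)\sum_{l\ge b}p_ln_l .
\end{aligned}$$
The last sum is $\nu(U)$. Therefore $\nu(U^-)\le r_b\,\nu(U)$, which proves (3.3).

*Step 2.* Suppose $\mu(\psi>v)\le G(a)$. Define the upper sets $B_l=\{(i,j):\psi(i\delta,j\delta)>v+l\delta\}$, and let $M=\lfloor a/\delta\rfloor-1$. The cells of $B_0$ lie in $\{\psi>v\}$, while those of $H_M$ cover $\{y+u>a\}$. Hence $\nu(B_0)\le\nu(H_M)$. As $B_{l+1}\subset B_l^-$, Step 1 gives $\nu(B_l)\le\nu(H_{M+l})$ for all $l\ge0$.

The cells of $B_{k-2}$ cover $\{\psi>v+t\}$, and those of $H_{M+k-2}$ lie in $\{y+u>a+t-4\delta\}$. Thus $\mu(\psi>v+t)\le G(a+t-4\delta)$. Let $k\to\infty$ and use the continuity of $G$. $\square$

**Proposition 3.1.** *Let $X_1,\dots,X_n$ be independent and IFR, and let $R=\psi(\mathbf X)$ with $\psi\in\mathcal M_n$. Then $R$ is smaller than $X$ in the excess wealth order:*
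$$\pi_R(VaR_\alpha(R))\le\pi_X(VaR_\alpha(X)),\qquad0<\alpha<1.\tag{3.4}$$

**Proof.** If necessary, extend $\psi$ to $\mathbb R^n$ by replacing each argument with its positive part. Let $N_0,\dots,N_n$ be independent standard normal variables, independent of $\mathbf X$. For $\varepsilon>0$, put
$$Z=\varepsilon N_0,\qquad Y_i=X_i+\varepsilon N_i,\qquad W_k=Z+Y_1+\cdots+Y_k.$$
All $Y_i$ and $W_k$ are regular, by (F1) and (F2).

We prove by induction on $k$ that, for every $\chi\in\mathcal M_k$, the variable $T=Z+\chi(Y_1,\dots,Y_k)$ satisfies
$$\pi_T(v)\le\pi_{W_k}(a)\ \Longrightarrow\ \pi_T(v+t)\le\pi_{W_k}(a+t)\qquad(v,a\in\mathbb R,\ t>0).\tag{3.5}$$
For $k=0$, $\chi$ is a constant, and (3.5) holds because $\pi_Z$ is strictly decreasing.

For $k\ge1$, put
$$K=\pi_{W_{k-1}},\qquad A_y(v)=\mathbb E\big[(Z+\chi(Y_1,\dots,Y_{k-1},y)-v)_+\big].$$
Both are decreasing bijections from $\mathbb R$ onto $(0,\infty)$. Define $\tau(y,u)=A_y^{-1}(K(u))$. This function increases in $u$, and the induction hypothesis for $\chi(\cdot,y)$ gives $\tau(y,u+t)\le\tau(y,u)+t$. Moreover, $A_y(v)\le A_{y+t}(v)\le A_y(v-t)$ gives $\tau(y,u)\le\tau(y+t,u)\le\tau(y,u)+t$. Hence $\tau\in\mathcal M_2$.

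The set $\{u:\tau(y,u)>v\}$ is the half-line $(K^{-1}(A_y(v)),\infty)$, and the integral of $\bar F_{W_{k-1}}$ over it is $A_y(v)$. For the measure of Lemma 3.2 with $Y=Y_k$ and $W=W_{k-1}$, we therefore have
$$\mu(\tau>v)=\mathbb E[A_{Y_k}(v)]=\pi_T(v),\qquad G=\pi_{W_k}.$$
That lemma now yields (3.5).

Take $k=n$ and $\chi=\psi$. As $\varepsilon\to0$, we have $T\to R$ and $W_n\to X$ in $L^1$. Consequently
$$\pi_R(v)<\pi_X(a)\ \Longrightarrow\ \pi_R(v+t)\le\pi_X(a+t).\tag{3.6}$$

Finally, let $v=VaR_\alpha(R)$ and suppose that $\pi_R(v)>\pi_X(m)$. Then $\pi_X(a)=\pi_R(v)>0$ for some $a<m$. Apply (3.6) at $a'<a$ and let $a'\uparrow a$ to obtain
$$\pi_R(v)-\pi_R(v+t)\ge\pi_X(a)-\pi_X(a+t),\qquad t>0.$$
Dividing by $t$ and letting $t\downarrow0$ gives $\bar F_R(v)\ge\bar F_X(a)>\alpha$. This contradicts the definition of $v$. $\square$

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent and IFR. For $f\in\mathcal C_n^2$, put $v=VaR_\alpha(R_f(\mathbf X))$ and $\tilde f=(s\wedge m-v)_+$. Then*
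$$VaR_\alpha(R_{\tilde f}(\mathbf X))=v\qquad\text{and}\qquad\pi_{\tilde f(\mathbf X)}(c)\le\pi_{f(\mathbf X)}(c)\quad\text{for all }c\ge0.\tag{3.7}$$
*In particular, for all $\alpha$ and $\rho$, we have $V_n^2=V^2$ and the limited stop-loss $f^{*2}$ is optimal in $\mathcal C_n^2$.*

**Proof.** Write $R=R_f(\mathbf X)$. Since $0\le R\le X$, we have $0\le v\le m$. The loss retained under $\tilde f$ is a continuous increasing function of $X$ that equals $v$ at $X=m$. This proves the first assertion.

For $c>m-v$, we have $\pi_{\tilde f(\mathbf X)}(c)=0$. For $0\le c\le m-v$, use (3.4) and the inequality $(X-v-c)_+\le(f(\mathbf X)-c)_++(R-v)_+$ to get
$$\pi_{\tilde f(\mathbf X)}(c)=\pi_X(v+c)-\pi_X(m)\le\pi_X(v+c)-\pi_R(v)\le\pi_{f(\mathbf X)}(c).$$
Taking $c=0$ gives $J(f)\ge J(\tilde f)\ge V^2$. $\square$

**Remark 3.1.** By (3.7), aggregate limited stop-loss treaties also suffice under any premium principle that preserves stop-loss order, with or without a premium budget. The theorem further covers dependent lines of the form $X_i=\sum_ka_{ik}Y_k$, with $a_{ik}\ge0$ and finitely many independent IFR factors $Y_k$. To see this, rescale the factors so that $\sum_ia_{ik}=1$, and regard $f$ as a treaty on the factors.

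**Remark 3.2.** Inequality (3.4) cannot be strengthened to the dispersive order, which would require $VaR_\alpha(X)-VaR_\alpha(R)$ to be decreasing in $\alpha$. Let $X_1$ have density $1/4$ on $(0,1)$ and $3/4$ on $(1,2)$, let $X_2$ be uniform on $(0,1/2)$, and take $R=X_1$. Both lines are IFR. The probability $\mathbb P(X\le x)$ equals $\mathbb P(X_1\le x-1/4)$ on $[1/2,1]$ and on $[3/2,2]$, and is strictly larger in between. The difference of the quantiles is thus $1/4$, then smaller, then $1/4$ again. In geometric terms, the sets $\{s\le a\}$ need not have the smallest $\ell^1$-neighbourhoods among lower sets of given probability.

### 3.2. The $\mathcal C_n^2$ constraint with a non-IFR line

Uniform laws are IFR. The next theorem therefore shows that Theorem 3.1 holds for no larger class of distributions.

**Theorem 3.2.** *Let $X_1$ be non-negative, integrable and not IFR. Then there are $h>0$ and $\alpha\in(0,1)$ such that, for $X_2$ uniform on $(0,2h)$ and independent of $X_1$, we have $V_2^2<V^2$ whenever $\alpha(1+\rho)<1$.*

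**Proof.** Call a pair $(h,m)$ *admissible* if $\mathbb P(m-2h<X_1<m)>0$ and none of $m$, $m-h$, $m-2h$ is an atom of $X_1$. For such a pair, the density $g(x)=\mathbb P(x-2h<X_1\le x)/(2h)$ of $X$ is continuous and positive at $m$. Hence $\alpha=\mathbb P(X>m)$ lies in $(0,1)$, and $VaR_\alpha(X)=m$. For an increasing Lipschitz function $\varphi:\mathbb R\to[0,1]$, put
$$a(\varphi)=\mathbb E[\varphi(m-X_1)\mid m-2h<X_1<m],\qquad b(\varphi)=\mathbb E[\varphi(X_2)\mid X>m].$$

*Step 1: if $a(\varphi)>b(\varphi)$ and $\alpha\theta<1$, then $V_2^2<V^2$.* Since $X$ has no atoms, $d^*<m$. Choose $c$ with $b(\varphi)<c<a(\varphi)$, and let the limit of the treaty depend on the second line:
$$m_\varepsilon(x_2)=m+\varepsilon(\varphi(x_2)-c),\qquad f_\varepsilon(\mathbf x)=\big(s(\mathbf x)\wedge m_\varepsilon(x_2)-d^*\big)_+.$$
For small $\varepsilon>0$, we have $f_\varepsilon\in\mathcal C_2^2$ and $f_\varepsilon=(s-d^*)_+-(s-m_\varepsilon)_+$.

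Given $X_1=x$, the event $\{X>m_\varepsilon(X_2)\}$ is $\{X_2>y_\varepsilon\}$, where
$$y_\varepsilon=m-x+\varepsilon(\varphi(m-x)-c)+O(\varepsilon^2)$$
uniformly in $x$. By dominated convergence,
$$\mathbb P(R_{f_\varepsilon}(\mathbf X)>d^*)=\mathbb P(X>m_\varepsilon(X_2))=\alpha-\varepsilon g(m)(a(\varphi)-c)+o(\varepsilon).$$
So $VaR_\alpha(R_{f_\varepsilon}(\mathbf X))\le d^*$ for small $\varepsilon$. Also,
$$\mathbb E[(X-m_\varepsilon(X_2))_+]\ge\mathbb E[(X-m_\varepsilon(X_2))\,\mathbb I(X>m)]=\pi_X(m)+\varepsilon\alpha(c-b(\varphi)).$$
Thus $J(f_\varepsilon)<d^*+\theta(\pi_X(d^*)-\pi_X(m))=V^2$.

*Step 2: if $a(\varphi)\le b(\varphi)$ for all admissible pairs and all $\varphi$, then $X_1$ is IFR.* Write $\bar F=\bar F_{X_1}$. For fixed $h$, set
$$L(x)=\int_{x-h}^x\bar F(y)\,\mathrm dy,\qquad\ell(x)=\bar F(x-h)-\bar F(x).$$
The function $L$ is Lipschitz, with $L'=-\ell$ almost everywhere. Letting $\varphi$ tend to the indicator of $(h,\infty)$ gives, for admissible pairs,
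$$\frac{\ell(m-h)}{\ell(m-h)+\ell(m)}\le\frac{L(m-h)}{L(m-h)+L(m)}.$$
Hence $\ell(m-h)L(m)\le\ell(m)L(m-h)$. This inequality is trivial when $\ell(m-h)=\ell(m)=0$, so it holds for all but countably many $m$. It says that $L(x+h)/L(x)$ has a non-positive derivative almost everywhere on $\{L>0\}$. That ratio is therefore decreasing, with the convention $0/0=0$.

Fix $u>0$ and take $h=u/k$. Multiplying $k$ translates of the ratio shows that $L(x+h+u)/L(x+h)$ is decreasing in $x$. As $k\to\infty$, it converges to $\bar F(x+u)/\bar F(x)$ wherever $\bar F(x)>0$. Hence $X_1$ is IFR.

Since $X_1$ is not IFR, Step 2 supplies an admissible pair and a function $\varphi$ to which Step 1 applies. $\square$

**Remark 3.3.** Outside the IFR class the relative gain is unbounded, even for two independent lines. Let $X_1=2$ with probability $\alpha$ and $X_2=1$ with probability $\eta>0$, both being zero otherwise, and suppose $\theta(\alpha+\eta)<1$. Then $m=1$ and $d^*=0$, so $V^2>\theta\alpha$ by (2.1). The treaty $f(\mathbf x)=x_2$ has $J(f)=\theta\eta$.

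### 3.3. The $\mathcal C_n^1$ constraint

Theorem 3.1 does not settle the convex case, because a limited stop-loss is generally not convex. The threshold $1/e$ below comes from the bound of Barlow and Marshall (1964) on the probability that an IFR variable reaches its mean.

**Theorem 3.3.**

(i) *Let $X_1,\dots,X_n$ be independent and IFR. If $\alpha(1+\rho)\le1/e$, the stop-loss $(s-d^*)_+$ is optimal in $\mathcal C_n^1$. If $\alpha(1+\rho)\ge1$, the zero treaty is optimal in $\mathcal C_n^1$.*

(ii) *For every $\alpha$ and $\rho$ with $1/e<\alpha(1+\rho)<1$, there are two independent IFR lines for which $V_2^1<V^1$.*

**Proof.** (i) If $\alpha\theta\ge1$, then $d^*\ge m$. Theorem 3.1 and (2.1) give $V_n^1\ge V_n^2=m=J(0)$.

Now let $\alpha\theta\le1/e$. The stop-loss has cost at most $\beta$, so it suffices to show that $J(f)\ge\beta$ for every $f\in\mathcal C_n^1$. Put $A=\{X\ge d^*\}$, so that $\mathbb P(A)\ge1/\theta$. By (F2), $X$ is IFR. Hence either $\mathbb P(A)=1/\theta$, or $d^*$ is an atom at the right end of the support of $X$. In both cases $\beta=\mathbb E[X\mid A]$.

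By (F3), we may write $X_i=\phi_i(\xi_i)$ with increasing concave $\phi_i$ and independent standard exponential $\xi_i$. Since $R_f$ is increasing and concave, both $X$ and $R=R_f(\mathbf X)$ are concave functions of $\boldsymbol\xi$. The set $\{(\boldsymbol\xi,v):X\ge d^*,\ R>v\}$ is therefore convex. By (F1), $\mathbb P(R>v\mid A)$ is log-concave in $v$.

Apply (F3) to this conditional law. Jensen's inequality $\mathbb E[\phi(\xi)]\le\phi(1)$ shows that its mean is at most its $VaR_{1/e}$. Thus every $v<\mathbb E[R\mid A]$ satisfies
$$\mathbb P(R>v)\ge\mathbb P(A)\,\mathbb P(R>v\mid A)>\frac1{\theta e}\ge\alpha.$$
It follows that $VaR_\alpha(R)\ge\mathbb E[R\mid A]$. Also $\theta\,\mathbb E[f(\mathbf X)]\ge\mathbb E[f(\mathbf X)\mid A]$. Adding these gives $J(f)\ge\mathbb E[X\mid A]=\beta$.

(ii) Put $d=\log\theta$, and choose $M$ and $c$ with
$$d<M<\log(1/\alpha),\qquad\log\frac1{\alpha\theta}<c<1.$$
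Let $X_1=\delta\xi_1$ and $X_2=\xi_2\wedge M$, where $\delta>0$ and $\xi_1,\xi_2$ are independent standard exponential variables. The convex function $x+\theta\pi_{X_2}(x)$ is minimized at $x=d$, with value $b=d+1-e^{d-M}<M$. By Jensen's inequality,
$$\beta\ge d^*+\theta\pi_{X_2}(d^*-\delta)\ge b+\delta.$$
Since $\mathbb P(X_2=M)>\alpha$, we also have $m\ge M$. By (2.1), $V^1\ge b+\delta$ whenever $\delta<M-b$.

Consider the convex treaty $f(\mathbf x)=(x_2-d)_+$, with retained loss $\delta\xi_1+X_2\wedge d$. As $\delta\downarrow0$,
$$\mathbb P(\delta\xi_1+X_2\wedge d>d+c\delta)\longrightarrow e^{-c}\,\mathbb P(X_2\ge d)=e^{-c}/\theta<\alpha.$$
Hence, for small $\delta$,
$$J(f)\le d+c\delta+\theta\pi_{X_2}(d)=b+c\delta<V^1.\qquad\square$$

### 3.4. The $\mathcal C_n^3$ constraint and the CVaR criterion

The remaining models are covered by known arguments, which we record for comparison. Neither independence nor IFR is needed.

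Suppose that $X$ has a continuous distribution. We use the Neyman–Pearson argument behind the truncated stop-loss (Gajek and Zagrodny, 2004; Bernard and Tian, 2009). For any treaty $f$, let $R=R_f(\mathbf X)$ and $v=VaR_\alpha(R)\le m$. Since $\mathbb P(R>v)\le\alpha=\mathbb P(X>m)$,
$$\mathbb E[f(\mathbf X)]\ge\mathbb E[(X-v)_+\mathbb I(R\le v)]\ge\mathbb E[(X-v)_+\mathbb I(X\le m)].$$
The treaty $(s-v)_+\mathbb I(s\le m)$ also leaves a retained loss with VaR equal to $v$. Hence $V_n^3=V^3$.

Under CVaR, the convex order comparison in Proposition 4.1 of Chi and Tan (2011) uses only the mean of $R$ and the bounds $0\le R\le X$. Their optimal treaty is therefore optimal among all joint treaties, for every distribution of $\mathbf X$.

## 4. OPTIMAL JOINT TREATIES WITH EXPONENTIAL CLAIMS

Theorem 3.2 leaves room for particular non-IFR portfolios in which the aggregate suffices. We show that two classical models are of this kind.

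In the *individual model*, $X_i=I_i\xi_i$. Here the $I_i$ are Bernoulli variables with arbitrary parameters $c_i\in(0,1)$, the $\xi_i$ are exponential with a common mean, and all are independent.

In the *compound Poisson model*, $\mathbf X=(\xi_1,\dots,\xi_N)$ with $N$ an independent Poisson variable. A monotone treaty is then a symmetric function of the list of claims that ignores claims of size zero and belongs to $\mathcal C_n^2$ on lists of length $n$. Excess-of-loss and largest claims covers are examples.

By scaling, we take the common mean to be one.

**Lemma 4.1.** *In the individual model with $n\ge2$, let $W=X_1+\cdots+X_{n-1}$ and $T=\psi(X_n,W)$, where $\psi\in\mathcal M_2$. Then*
$$\bar F_T(v)\le\bar F_X(a)\ \Longrightarrow\ \bar F_T(v+t)\le\bar F_X(a+t)\qquad(v\in\mathbb R,\ a,t>0).\tag{4.1}$$

**Proof.** Put $Q(y)=\sum_l\mathbb P(I_1+\cdots+I_{n-1}=l)\,y^l/l!$. Then $W$ has mass $Q(0)$ at zero and density $e^{-y}Q'(y)$ on $(0,\infty)$.

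A theorem of Laguerre states that if a real polynomial $\sum a_lz^l$ has only real zeros, then so does $\sum a_lz^l/l!$ (Pólya and Szegő, 1976, Part V). Applying it to $\prod_{i<n}(1-c_i+c_iz)$ shows that $Q$, and hence $Q'$, has only real zeros. Both have positive coefficients, so both are positive, increasing and log-concave on $[0,\infty)$.

Let $\delta=t/k$ and $q=e^{-\delta}$. Put $Q_j=Q(j\delta)$, $u_0=Q_0$ and $u_j=Q_j-Q_{j-1}$ for $j\ge1$. The sequences $(Q_j)_{j\ge0}$ and $(u_j)_{j\ge1}$ are increasing and log-concave, the latter by (F1). Define $\nu$ on $\mathbb Z_+^2$ by the weights $p_iq^ju_j$, where $p_0=1-c_n$ and $p_i=c_n\delta q^i$ for $i\ge1$.

*Step 1.* Let $M\ge1$, and let $B$ be an upper set with $\nu(B)\le\nu(H_M)$. We verify (3.2).

A surplus block $U$ that does not meet column $0$ satisfies $U^-\subset U+\mathbf e_1$, so $\nu(U^-)\le q\nu(U)$.

Suppose a surplus block $U_0$ meets column $0$, and let $r$ be its lowest row. Deficit blocks then exist, and by (3.1) they all lie below row $r$. Thus $r\ge1$ and $U_0^-\subset U_0+\mathbf e_2$. With $\omega=u_{r+1}/u_r\ge1$, we get $\nu(U_0^-)\le q\omega\,\nu(U_0)$. If there is no such block, put $r=\infty$ and $\omega=1$.

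In both cases,
$$u_{j+1}\ge\omega u_j\quad(1\le j<r),\qquad Q_{l+1}\ge\omega Q_l\quad(0\le l<r).\tag{4.2}$$
Only the second inequality, for finite $r$, needs comment. Let $\sigma=Q_r/Q_{r-1}$. Log-concavity gives $u_{r+1}\le(\sigma-1)Q_r=\sigma u_r$, so $\omega\le\sigma\le Q_{l+1}/Q_l$.

Now take a column $i$ of a deficit block $D$. If $i<M$, its rows lie in $[1,r)$, so shifting it up by one row multiplies its mass by at least $q\omega$.

If $i\ge M$, its rows are $0\le j<b$ for some $1\le b\le r$. Assign to it its upward shift together with the point $(i+1,0)$. Write $q^j\,\mathbb I(j<b)=\sum_{l\ge j}\gamma_l$, where the $\gamma_l\ge0$ sum to one and vanish for $l\ge b$. The column has mass $p_i\sum_l\gamma_lQ_l$. The set assigned to it has mass
$$qp_i\Big(u_0+\sum_{j<b}q^ju_{j+1}\Big)=qp_i\sum_l\gamma_lQ_{l+1}\ge q\omega\,p_i\sum_l\gamma_lQ_l,$$
by (4.2). The sets obtained from different columns are disjoint subsets of $D^+$. Hence (3.2) holds with $\kappa=q\omega$, and Lemma 3.1 gives $\nu(B^-)\le\nu(H_{M+1})$.

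*Step 2.* Let $\nu_\delta$ be $\nu$ transferred to $\delta\mathbb Z_+^2$. As $k\to\infty$, it converges weakly to the law of $(X_n,W)$. Assume $\bar F_T(v)\le\bar F_X(a)$, and let $0<\eta<a$. Since $\mathbb P(T\ge v+\eta)<\bar F_X(a-\eta)$, for large $k$ we have
$$\nu_\delta(\psi>v+\eta)\le\nu_\delta(s>a-\eta).$$
The set on the right corresponds to some $H_M$ with $M\ge1$. The upper set on the left therefore excludes the origin, since otherwise it would have full mass.

The sets $B_l=\{(i,j):\psi(i\delta,j\delta)>v+\eta+l\delta\}$ thus satisfy $B_{l+1}\subset B_l^-$. Applying Step 1 $k$ times gives
$$\nu_\delta(\psi>v+\eta+t)\le\nu_\delta(s>a-\eta+t).$$
Letting $k\to\infty$ yields $\bar F_T(v+\eta+t)\le\bar F_X(a-\eta+t)$. Now let $\eta\downarrow0$. $\square$

**Theorem 4.1.** *Let $f$ be a treaty in $\mathcal C_n^2$ in the individual model, or a monotone treaty in the compound Poisson model, with exponential claims of a common mean. Then there is $\tilde f\in\mathcal C_1^2$ such that*
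$$X-\tilde f(X)\overset d=R_f(\mathbf X)\qquad\text{and}\qquad\tilde f(X)\le_{cx}f(\mathbf X),$$
*where $\le_{cx}$ is the convex order. In particular, $f^{*2}$ minimizes $J$ among these treaties for all $\alpha$ and $\rho$.*

**Proof.** We first describe a quantile transform. Let $W$ be a non-empty partial sum in the individual model. Then $\bar F_W$ is continuous and strictly decreasing on $[0,\infty)$, with $\bar F_W(0)<1$. For a variable $T$ with $c\le T\le c+W$, where $c$ is a constant, define
$$\tau(u)=VaR_{\bar F_W(u)}(T),\qquad u\ge0.$$
Then $\tau$ is increasing and $c\le\tau(u)\le c+u$. Moreover $\tau(W)\overset d=T$. Indeed, for $v\ge c$ we have $\bar F_T(v)\le\bar F_W(0)$, and so
$$\mathbb P(\tau(W)>v)=\mathbb P\big(\bar F_W(W)<\bar F_T(v)\big)=\bar F_T(v).$$
If (4.1) holds with $W$ in place of $X$, then also $\tau(u+t)\le\tau(u)+t$, and hence $\tau\in\mathcal M_1$.

We now show by induction on $n$ that (4.1) holds for $T=\psi(\mathbf X)$ and every $\psi\in\mathcal M_n$. For $n=1$, the premise of (4.1) forces $\psi(a)\le v$ by continuity. Then $\psi(a+t)\le v+t$, which gives the conclusion.

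For $n\ge2$, put $W=X_1+\cdots+X_{n-1}$. Let $\tau(y,\cdot)$ be the quantile transform of $\psi(X_1,\dots,X_{n-1},y)$, with $c=\psi(\mathbf 0,y)$. It lies in $\mathcal M_1$ by the induction hypothesis. It is also increasing and 1-Lipschitz in $y$, because VaR is monotone and translation invariant. Thus $\tau\in\mathcal M_2$, and $\tau(X_n,W)\overset d=\psi(\mathbf X)$ by independence. Lemma 4.1 completes the induction.

Take $\psi=R_f$, and apply the quantile transform with $W=X$ and $c=0$. This gives $\tau\in\mathcal M_1$ with $0\le\tau(u)\le u$ and $\tau(X)\overset d=R_f(\mathbf X)$.

For the compound Poisson model with frequency $\lambda$, use the individual models with $c_i=\lambda/n$. Their lists of non-zero claims converge in total variation to the Poisson list. By the Arzelà–Ascoli theorem, the corresponding functions $\tau_n$ converge locally uniformly along a subsequence. The limit $\tau$ has the same three properties.

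In either model, set $\tilde f(u)=u-\tau(u)$. The variables $\tilde f(X)$ and $f(\mathbf X)$ have equal means. Since CVaR is comonotonic additive and subadditive,
$$CVaR_p(\tilde f(X))=CVaR_p(X)-CVaR_p(R_f(\mathbf X))\le CVaR_p(f(\mathbf X)),\qquad0<p<1.$$
For variables with equal means this is equivalent to the convex order (Shaked and Shanthikumar, 2007, Section 3.A). Finally, $J(f)=J(\tilde f\circ s)\ge V^2$. $\square$

**Remark 4.1.** Theorem 4.1 is not specific to VaR. It covers any criterion that depends only on the retained loss distribution and the premium, and is increasing in the premium, provided the premium principle preserves convex order. For monotone treaties in these two models, the mutuality principle therefore needs no risk aversion on the insurer's side.

## 5. CONCLUDING REMARKS

VaR-optimal reinsurance depends on the information a treaty may use, as well as on its shape constraints. When both shares must be increasing, line-level information is worthless for independent IFR lines, and no larger class of distributions has this property. For convex treaties and independent IFR lines, it can have value exactly when $1/e<\alpha(1+\rho)<1$. In the individual and compound Poisson models with exponential claims of a common mean, it does not enlarge the set of retained loss distributions attainable by monotone treaties.

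Two questions remain open. We have not characterized the fixed portfolios for which the aggregate suffices, and we have not determined the optimal joint treaty when it does not.
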